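\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hmu}{\widehat{\mu}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf The minimax regret of kernel bandits\\ with heavy-tailed rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When rewards have moments only of order $1+\epsilon<2$, the known upper and lower bounds for bandits with a Mat\'ern kernel differ by a power of the horizon $T$. We close this gap. On $[0,1]^d$, with smoothness $\nu$, the minimax regret is of order $T^{(\nu+d\epsilon)/(\nu(1+\epsilon)+d\epsilon)}$. For the squared exponential kernel it is of order $T^{1/(1+\epsilon)}(\log T/\log\log T)^{d\epsilon/(1+\epsilon)}$. Both rates are exact up to constant factors for every $\epsilon\in(0,1]$, and for $\epsilon=1$ they are also exact under Gaussian noise. The upper bounds follow from one result: maximizing a polynomial of degree $n$ in $d$ variables is no harder than a bandit with $O(n^d)$ arms, even if the polynomial model is misspecified.
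\end{abstract}

\section{Introduction}

This paper concerns the kernel bandit problem studied by \citet{SKKS10}. An unknown function $f:[0,1]^d\to\R$ has norm at most one in the reproducing kernel Hilbert space $\cH$ of a known kernel $\kappa$. We normalize $\kappa(x,x)=1$, so that $|f|\le1$. In round $t=1,\dots,T$ a learner picks a point $x_t$ and receives a reward $Y_t$. Given $x_t$ and the past $\cF_{t-1}$, the reward satisfies
\begin{equation}\label{eq:noise}
\E[Y_t\mid\cF_{t-1},x_t]=f(x_t),\qquad
\E\bigl[|Y_t-f(x_t)|^{1+\epsilon}\mid\cF_{t-1},x_t\bigr]\le1
\end{equation}
for some $\epsilon\in(0,1]$. The learner's \emph{regret} is
\[
R_T=T\max_xf(x)-\E\sum_{t=1}^Tf(x_t).
\]
We write $R_T^*$ for the smallest regret that can be guaranteed over all such functions and rewards. It is convenient to use the conjugate exponents
\[
p=1+\epsilon\in(1,2],\qquad q=1+1/\epsilon\ge2 .
\]

For sub-Gaussian noise, several strategies achieve regret $\sqrt{T\gamma_T}$ up to logarithmic factors, where $\gamma_T$ is the maximal information gain of the kernel \citep{VKMFC13,CJK21,LS22}. For the Mat\'ern and squared exponential kernels this matches the lower bounds of \citet{SBC17}, again up to logarithms; see \citet{VKP21} for estimates of $\gamma_T$.

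Less is known under \eqref{eq:noise}. With $K$ unrelated arms the minimax regret is of order $K^{1/q}T^{1/p}$. This was shown up to a logarithm by \citet{BCL13}, and \citet{WS21} removed the logarithm. \citet{CG19} introduced the kernel version. For the Mat\'ern kernel of smoothness $\nu$ they proved the lower bound below and left a polynomial gap. The best upper bound we know of is that of \citet{TSJ25}. Ignoring logarithms, the two results read
\begin{equation}\label{eq:gap}
T^{1-\frac{\nu}{q\nu+d}}\ \lesssim\ R_T^*\ \lesssim\ T^{1-\frac{\nu}{q\nu+qd/2}} .
\end{equation}
The exponents disagree for every $\epsilon<1$. In effect, the upper bound multiplies the dimension by $q/2$, which is unbounded as the tails get heavier. For the squared exponential kernel, \citet{CG19} found the power $T^{1/p}$, but their upper and lower bounds carry different powers of $\log T$.

We determine $R_T^*$ up to constant factors for both kernels, and for the rational quadratic kernel as well:
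\[
R_T^*\asymp
\begin{cases}
T^{1-\frac{\nu}{q\nu+d}} & \text{Mat\'ern},\\[2pt]
T^{1/p}(\log T)^{d/q} & \text{rational quadratic},\\[2pt]
T^{1/p}(\log T/\log\log T)^{d/q} & \text{squared exponential}.
\end{cases}
\]
To our knowledge, a match up to constants for the squared exponential kernel is new even under Gaussian noise. In that case the closest result is a lower bound of the same order on the sphere, due to \citet{Iwa26}. We also exhibit a kernel with the eigenvalue decay of the Mat\'ern kernel whose regret is at least the right-hand side of \eqref{eq:gap}. Hence no analysis that uses only eigenvalue decay, or the resulting bound on $\gamma_T$, can close the gap.

Our strategy approximates $f$ by a polynomial, and uses the fact that products of polynomials lie in a space of only slightly larger dimension. On a finite set of candidate points, this lets us write the value at most candidates as nearly a convex combination of the values on the set. Together with truncated means, such formulas estimate all candidates at the price of $O(n^d)$ arms, where $n$ is the degree. They also show that most candidates are redundant and can be dropped at random. This removes the logarithms that a union bound would cost.

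Polynomial approximation has been used for smooth bandits with light tails, for instance by \citet{LWS21}, and \citet{LWHZ19} treat Lipschitz bandits with heavy tails. Applying a separate robust estimator to each candidate, with samples from a shared design, is an idea of \citet{CJK21} that is also used by \citet{TSJ25}.

We first describe the strategy and bound its regret for any function close to a polynomial. We then take the kernels one at a time and prove matching bounds for each. Throughout, $c$ and $C$ are positive constants that depend only on $d$, $\epsilon$ and the kernel, and they may change from line to line. The relation $\asymp$ means equality up to such constants for all large $T$.

\section{Elimination with thinning}\label{sec:main}

An elimination strategy keeps a set of candidates, estimates their values, and discards those that look bad. If $f$ is nearly flat, few candidates are discarded, and estimating all of them accurately costs a logarithm of their number. We therefore also discard candidates that look good, provided that others are likely to be almost as good.

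Let $\cP_m$ be the space of polynomials of total degree at most $m$ in $d$ variables, and let $D_m=\binom{m+d}{d}$ be its dimension. The strategy needs only the following property of $f$.

\begin{assumption}\label{ass:poly}
We have $|f|\le1$. For a known integer $n\ge1$ and a known $\zeta\ge0$, some $P\in\cP_n$ satisfies $|f-P|\le\zeta$ on $[0,1]^d$.
\end{assumption}

We put $D=n^d$ and note that $D_m\ge m^d/d!\ge D$ when $m\ge dn$.

The first tool is the truncated mean of \citet[Lemma~1]{BCL13}. We use a fixed truncation level and state the guarantee as an exponential moment.

\begin{lemma}\label{lem:trunc}
Let $X_1,\dots,X_N$ be an adapted sequence such that, given the past, each $X_t$ has mean $\mu$ and satisfies $\E|X_t|^p\le v^p$. Let
\[
\hmu=\frac1N\sum_{t=1}^NX_t\one\{|X_t|\le vN^{1/p}\},\qquad\theta=vN^{-1/q}.
\]
Then $\E\exp(|\hmu-\mu|/\theta)\le2e$.
\end{lemma}

\begin{proof}
Every real $u$ satisfies $\exp(u\one\{|u|\le1\})\le1+u+|u|^p$. Apply this to $u=\pm X_t/B$, where $B=vN^{1/p}=N\theta$. The conditional expectation of the right-hand side is at most $\exp(\pm\mu/B+1/N)$. Multiplying over $t$ gives $\E\exp(\pm(\hmu-\mu)/\theta)\le e$.
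\end{proof}

We say that a random variable $u\ge0$ \emph{has scale} $\theta$ if $\E\exp(u/(C\theta))\le C$. By the Cauchy--Schwarz inequality, a sum of two such variables has scale $\theta$ too. Since $x_+\le e^x$, a variable of scale $\theta$ satisfies
\begin{equation}\label{eq:scale}
\E(u-b)_+\le C\theta e^{-cb/\theta}\qquad\text{for all }b\ge0 .
\end{equation}

The second tool is an interpolation formula. Call a finite set $Z\subset\R^d$ \emph{generic} if, for all $m$ and all $W\subseteq Z$, the restriction of $\cP_m$ to $W$ has dimension $\min\{|W|,D_m\}$. Subsets of generic sets are generic. Independent points with densities form a generic set almost surely, because a nonzero polynomial vanishes only on a null set. We write $\Lambda^+$ and $\Lambda^-$ for the entrywise positive and negative parts of a matrix $\Lambda$.

\begin{lemma}\label{lem:matrix}
Let $Z$ be a generic set of $K\ge1$ points, let $m\ge1$, and put $r=\min\{K,D_{m+n}\}$. There are a symmetric matrix $(\Lambda_{xz})_{x,z\in Z}$, numbers $h_x\ge0$, and a probability distribution $\rho$ on $Z$ such that, for all $x,z\in Z$:
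\begin{enumerate}
\item[(i)] $\sum_z\Lambda_{xz}Q(z)=Q(x)$ for every $Q\in\cP_n$;
\item[(ii)] $\sum_z|\Lambda_{xz}|\le1+h_x$ and $\sum_z\Lambda^-_{xz}\le h_x$;
\item[(iii)] $|\Lambda_{xz}|\le(1+h_x)\,r\rho(z)$ and $0<\rho(z)\le1/r$;
\item[(iv)] $\frac1K\sum_xh_x\le(1+n/m)^d-1$ and $h_x\le(K/D_m-1)_+$.
\end{enumerate}
\end{lemma}

For $m$ much larger than $n$, most rows of $\Lambda$ are thus close to probability vectors. The construction imitates the de la Vall\'ee Poussin kernel, which is a product of two Dirichlet kernels and which \citet{MMPR24} use for sampling on the torus. An arbitrary set has no translation symmetry. In its place we use the rescaling theorem of \citet{For02}, whose short proof we include.

\begin{proof}
Given positive weights $(w_z)_{z\in Z}$, let $V_j=\{(w_zQ(z))_{z\in Z}:Q\in\cP_j\}$. Let $\Pi$ and $\Pi'$ be the orthogonal projections of $\R^Z$ onto $V_m$ and $V_{m+n}$. Their ranks are $r_0=\min\{K,D_m\}$ and $r$.

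We first choose the weights so that $\Pi_{zz}=r_0/K$ for every $z$. If $K\le D_m$, then $\Pi$ is the identity for any weights. Otherwise let $v_z\in\R^{r_0}$ list the monomials of degree at most $m$ at $z$. By the Cauchy--Binet formula,
\[
\Psi(t):=\log\det\sum_ze^{t_z}v_zv_z^\top
=\log\sum_{B\subset Z,\,|B|=r_0}\exp\Bigl(\sum_{z\in B}t_z\Bigr)\det\bigl((v_z)_{z\in B}\bigr)^2 .
\]
All these determinants are nonzero. If $\sum_zt_z=0$ and $t\ne0$, then $\max_B\sum_{z\in B}t_z>0$, since $1\le r_0<K$. So $\Psi$ is coercive on the hyperplane $\sum_zt_z=0$ and has a minimizer there, at which all its partial derivatives are equal. For $w_z=e^{t_z/2}$ these derivatives are the diagonal entries of $\Pi$, which sum to $r_0$.

Now define
\[
\Lambda_{xz}=\frac K{r_0}\Pi_{xz}\Pi'_{xz},\qquad
1+h_x=\frac K{r_0}\Pi'_{xx},\qquad
\rho(z)=\frac{\Pi'_{zz}}r .
\]
As $V_m\subseteq V_{m+n}$, we have $r_0/K\le\Pi'_{zz}\le1$. This gives $h_x\ge0$ and the second parts of (iii) and (iv). The average of $1+h_x$ is $r/r_0\le D_{m+n}/D_m\le(1+n/m)^d$, which completes (iv).

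The column $(\Pi_{zx})_z$ lies in $V_m$. Hence, for $Q\in\cP_n$, the vector $(Q(z)\Pi_{zx})_z$ lies in $V_{m+n}$ and is fixed by $\Pi'$. Its $x$-th coordinate gives $\sum_z\Pi'_{xz}Q(z)\Pi_{zx}=Q(x)r_0/K$, which is (i).

A row of an orthogonal projection has squared norm equal to its diagonal entry. By the Cauchy--Schwarz inequality,
\[
\sum_z|\Lambda_{xz}|\le\frac K{r_0}\sqrt{\Pi_{xx}\Pi'_{xx}}=\sqrt{1+h_x}.
\]
Rows of $\Lambda$ sum to one by (i), so (ii) follows. Finally $|\Pi_{xz}|\le r_0/K$, and therefore
\[
|\Lambda_{xz}|\le|\Pi'_{xz}|\le\sqrt{\Pi'_{xx}\Pi'_{zz}}
=\sqrt{\frac{1+h_x}{1+h_z}}\;\Pi'_{zz}\le(1+h_x)\,r\rho(z).\qedhere
\]
\end{proof}

The two tools combine into an estimator.

\begin{lemma}\label{lem:est}
Suppose that Assumption~\ref{ass:poly} holds. Let $Z\subset[0,1]^d$ be generic and nonempty, let $\theta\in(0,1]$ with $\theta\ge\zeta$, and put $L=2+(\log_2(|Z|/D))_+$. There is a procedure $\textsc{Estimate}(Z,\theta)$ that plays only points of $Z$ and returns values $(\hf(x))_{x\in Z}$. Conditionally on the past, it has the following properties.
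\begin{enumerate}
\item[(i)] It uses at most $CLD\theta^{-q}$ rounds.
\item[(ii)] It plays each point at most $2L\theta^{-q}$ times in expectation.
\item[(iii)] For each $x\in Z$, the error $|\hf(x)-P(x)|$ has scale $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The procedure works in passes. Let $W$ be the set of points not yet estimated, and apply Lemma~\ref{lem:matrix} to $W$ with $m=dn$. Then $r\le CD$, and the average of $h$ is at most $e-1<2$. Play $N=\lceil r\theta^{-q}\rceil\le2r\theta^{-q}$ independent draws from $\rho$. Each point is played at most $2\theta^{-q}$ times in expectation.

For each $x\in W$ with $h_x\le4$, consider $X_t=\Lambda_{x,x_t}Y_t/\rho(x_t)$. Its conditional mean is $\sum_z\Lambda_{xz}f(z)$, which is within $5\zeta$ of $P(x)$. The conditional $p$-th moment of $Y_t$ is at most $2^p$, so that of $X_t$ is at most
\[
2^p\max_z\Bigl(\frac{|\Lambda_{xz}|}{\rho(z)}\Bigr)^{p-1}\sum_z|\Lambda_{xz}|
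\le2^p(5r)^{p-1}\cdot5=(10r^{1/q})^p .
\]
Let $\hf(x)$ be the truncated mean of Lemma~\ref{lem:trunc} with $v=10r^{1/q}$. Since $vN^{-1/q}\le10\theta$ and $\zeta\le\theta$, its error has scale $\theta$.

Each pass handles at least half of $W$. It handles all of $W$ once $|W|\le D$, because then $h=0$. So there are at most $L$ passes.
\end{proof}

The last tool is a strategy for finitely many arms. For i.i.d.\ rewards the following bound is due to \citet{WS21}, building on \citet{AB09}. Appendix~\ref{sec:finite} proves it under \eqref{eq:noise}.

\begin{lemma}\label{lem:finite}
For any $K$ points and any horizon $N$, there is a strategy \textsc{Finite} that plays only these points and has regret at most $CK^{1/q}N^{1/p}$ relative to the best of them.
\end{lemma}

We can now define the strategy. Its target accuracy is
\[
\Delta=\max\{\zeta,(D/T)^{1/q}\}.
\]
If $\Delta>1$ it plays arbitrarily. Otherwise let $I=\lfloor\log_3(1/\Delta)\rfloor$, and for $0\le i\le I$ put
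\[
\theta_i=2^i\Delta,\qquad\delta_i=3^i\Delta,\qquad K_i=8^{d(i+1)}D .
\]
Phases are numbered downwards. In phase $i$ there are at most $K_i$ candidates, their values are estimated at scale $\theta_i$, and the elimination margin is $\delta_i$.

To form the initial set $Z_I$, split $[0,\pi]^d$ into $\lceil n/\Delta\rceil^d$ equal cubes, draw a uniform point from each, and apply the map $\phi\mapsto(1+\cos\phi)/2$ to every coordinate. This set is almost surely generic, and $|Z_I|\le(2n3^{I+1})^d\le K_I$. The phases are given in Figure~\ref{fig:alg}. They keep $Z_{i-1}\subseteq Z_i$ and $1\le|Z_{i-1}|\le3k+1\le K_{i-1}$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Elimination with thinning}

\medskip
\emph{Parameters:} $T$, $\epsilon$, $n$, $\zeta$. The strategy stops once $T$ rounds have been played.

\medskip
For $i=I,I-1,\dots,1$, with $k=K_{i-1}/4$:
\begin{enumerate}
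\item[(a)] \emph{Reference point.} Run $\textsc{Estimate}(Z_i,\theta_i)$. Run \textsc{Finite} for $\lceil D\theta_i^{-q}\rceil$ rounds on the $D$ points with the largest estimates. Let $y$ be the point played in a uniformly chosen round of this run of \textsc{Finite}.
\item[(b)] \emph{Gaps.} Run $\textsc{Estimate}(Z_i,\theta_i)$ again, and use the new estimates to set $\hg(z)=\hf(y)-\hf(z)$.
\item[(c)] \emph{Thinning.} Apply Lemma~\ref{lem:matrix} to $Z_i$ with $m=4^idn$. Let $A_1$ be the $k$ points with the largest $h_x$. Let $A_2$ be the $k$ points with the largest score
\[
s(x)=\sum_z\Lambda^-_{xz}\,\hg(z)_+ .
\]
Let $A_3$ consist of $k$ independent draws from $\rho$.
\item[(d)] \emph{Elimination.} Set $Z_{i-1}=\{y\}\cup\{z\in A_1\cup A_2\cup A_3:\hg(z)\le\delta_i\}$.
\end{enumerate}
Finally, run \textsc{Finite} on $Z_0$ with horizon $T$.
\end{minipage}}
\caption{The strategy. When a selection asks for more top points than $Z_i$ contains, it takes all of $Z_i$.}
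\label{fig:alg}
\end{figure}

\begin{proposition}\label{prop:main}
Under \eqref{eq:noise} and Assumption~\ref{ass:poly}, the strategy of Figure~\ref{fig:alg} satisfies
\[
R_T\le C\bigl(n^{d/q}\,T^{1/p}+\zeta T\bigr),
\]
where $C$ depends only on $d$ and $\epsilon$.
\end{proposition}

The first term is the minimax regret with $D=n^d$ unrelated arms. If $\cP_n$ is treated as an unstructured linear model on a fine grid, the general bound of \citet{TSJ25} has $\sqrt D$ in place of $D^{1/q}$, times logarithms. In such models the misspecification term can also be inflated by nearly $\sqrt D$ \citep{LSW20}. Neither loss occurs here.

\begin{proof}
We show that $R_T\le CT\Delta$, which is trivial if $\Delta>1$. Let the strategy run to completion, with noiseless rewards after round $T$. This can only increase its regret. Put
\[
M_i=\max_{z\in Z_i}P(z),\qquad g_i(z)=M_i-P(z).
\]
Let $\E_i$ denote expectation given everything before phase $i$. In the first three steps we fix $i\ge1$, write $g=g_i$, and let $x\in Z_i$ satisfy $g(x)=0$.

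Because $\delta_i/\theta_i=(3/2)^i$, inequality \eqref{eq:scale} shows that any $u$ of scale $\theta_i$ satisfies
\begin{equation}\label{eq:tail}
\E u\le C\delta_i,\qquad
\E(u-\delta_i)_+\le C2^i\Delta\,e^{-c(3/2)^i}\le C2^{-i}\Delta\,\frac D{K_i}.
\end{equation}

\medskip\noindent\textbf{First step.}
We show that the reference point is good:
\begin{equation}\label{eq:ref}
\E_i\,g(y)\le C\delta_i .
\end{equation}
Let $e_z$ be the absolute errors of the estimates in (a), and let $B$ be the set passed to \textsc{Finite}. If $x\notin B$, then $|B|=D$ and $g(z)\le e_x+e_z$ for every $z\in B$. So in all cases
\[
\min_{z\in B}g(z)\le e_x+\delta_i+\frac1D\sum_{z\in Z_i}(e_z-\delta_i)_+ .
\]
By \eqref{eq:tail}, the right-hand side has conditional expectation at most $C\delta_i$. By Lemma~\ref{lem:finite}, the expectation of $g(y)-\min_Bg$ is at most $C\theta_i+2\zeta$. This proves \eqref{eq:ref}.

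\medskip\noindent\textbf{Second step.}
We show that few bad points survive. Precisely, for $0\le j\le I$ there are random variables $\beta_j,\Xi_j\ge0$, determined when $Z_j$ is formed, such that
\begin{equation}\label{eq:inv}
\sum_{z\in Z_j}(g_j(z)-\beta_j)_+\le\Xi_j,\qquad
\E\beta_j\le C\delta_j,\qquad
\E\,\Xi_j\le C2^{-j}D\Delta .
\end{equation}
For $j=I$ take $\beta_I=4$ and $\Xi_I=0$, using $|P|\le2$ and $\delta_I>1/3$. For $j=i-1$, define the errors in (b) by
\[
u_z=\bigl|\hg(z)-(g(z)-g(y))\bigr|,\qquad\xi_z=(u_z-\delta_i)_+ .
\]
The point $y$ is fixed before (b) starts, so each $u_z$ has scale $\theta_i$ conditionally on the past. Every $z\in Z_{i-1}$ has $\hg(z)\le\delta_i$, and thus
\[
g_{i-1}(z)\le g(z)\le g(y)+2\delta_i+\xi_z .
\]
Take $\beta_{i-1}=g(y)+2\delta_i$ and $\Xi_{i-1}=\sum_{z\in Z_i}\xi_z$, and apply \eqref{eq:ref} and \eqref{eq:tail}. No induction is involved, so the constants do not grow from phase to phase.

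\medskip\noindent\textbf{Third step.}
We show that a phase loses little of the maximum:
\begin{equation}\label{eq:loss}
\E(M_i-M_{i-1})\le C(3/4)^i\Delta .
\end{equation}
First, every $z\in A_1\cup A_2\cup A_3$ satisfies
\begin{equation}\label{eq:witness}
M_i-M_{i-1}\le g(z)+\xi_z .
\end{equation}
This is clear if $z$ survives. Otherwise $\hg(z)>\delta_i$, which gives $g(y)\le g(z)+\xi_z$, and $y$ survives. In particular, the loss is at most $\xi_x$ when $x\in A_1\cup A_2$.

The set $A_1$ is determined before the phase. If $x\in A_1$, the conditional expected loss is at most $C2^{-i}\Delta$ by \eqref{eq:tail}. Assume from now on that $x\notin A_1$. Since $m=4^idn$ and $k=8^{di}D/4$, Lemma~\ref{lem:matrix} gives
\begin{equation}\label{eq:sizes}
\frac1k\sum_zh_z\le C4^{-i},\qquad
\max_zh_z\le\frac{Ck}D,\qquad
r\le C4^{di}D\le C2^{-i}k .
\end{equation}
As $x\notin A_1$, the first inequality implies $h_x\le C4^{-i}$.

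Let $\sigma$ be the probability distribution proportional to $(\Lambda^+_{xz})_z$. It is also determined before the phase. Its normalizing constant is at least one, so
\[
\sigma(z)\le\Lambda^+_{xz}\le J\rho(z),\qquad\text{where }J=(1+h_x)r\le C2^{-i}k .
\]
For the analysis only, accept each draw $z$ in $A_3$ with probability $\sigma(z)/(J\rho(z))$. No draw is accepted with probability $(1-1/J)^k\le\exp(-c2^i)$, and in that case the loss is still at most $g(y)$. Otherwise the first accepted draw has law $\sigma$. The draws are independent of (a) and (b). Averaging \eqref{eq:witness} over them therefore bounds the loss by
\begin{equation}\label{eq:split}
\xi_x+\sum_z\sigma(z)\xi_z+e^{-c2^i}g(y)+\one\{x\notin A_2\}\sum_z\sigma(z)g(z).
\end{equation}
By \eqref{eq:tail} and \eqref{eq:ref}, the first three terms have conditional expectation at most $C2^{-i}\Delta$.

For the last term, note that $g\in\cP_n$, so $\sum_z\Lambda_{xz}g(z)=g(x)=0$. Since $g\ge0$ on $Z_i$ and $g(z)\le\hg(z)_++g(y)+u_z$,
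\[
\sum_z\sigma(z)g(z)\le\sum_z\Lambda^+_{xz}g(z)=\sum_z\Lambda^-_{xz}g(z)
\le s(x)+\sum_z\Lambda^-_{xz}\bigl(g(y)+u_z\bigr).
\]
The final sum has conditional expectation at most $Ch_x\delta_i\le C4^{-i}\delta_i$. If $x\notin A_2$, then $k$ points have score at least $s(x)$. The symmetry of $\Lambda$ and the bound $\hg(z)_+\le g(z)+u_z$ now give
\[
\one\{x\notin A_2\}\,s(x)\le\frac1k\sum_{x'\in Z_i}s(x')\le\frac1k\sum_zh_z\bigl(g(z)+u_z\bigr).
\]
By \eqref{eq:tail}, \eqref{eq:inv} and \eqref{eq:sizes}, the conditional expectation of the right-hand side is at most
\[
C4^{-i}(\beta_i+\delta_i)+C\,\Xi_i/D .
\]
Substituting these bounds into \eqref{eq:split} and taking expectations proves \eqref{eq:loss}.

\medskip\noindent\textbf{Fourth step.}
It remains to add up the regret. In the variables $\phi$, the function $P$ is a trigonometric polynomial of degree at most $n$ in each coordinate, bounded by $2$. By Bernstein's inequality its partial derivatives are bounded by $2n$. Hence $\max_{[0,1]^d}P-M_I\le2\pi d\Delta$. Summing \eqref{eq:loss} gives
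\[
\E\Bigl(\max_{[0,1]^d}P-M_0\Bigr)\le C\Delta .
\]
Playing $z\in Z_i$ costs at most
\[
2\zeta+\Bigl(\max_{[0,1]^d}P-M_0\Bigr)+g_i(z).
\]
In phase $i\ge1$ the quantity $L$ of Lemma~\ref{lem:est} is at most $Ci$. The phase therefore lasts at most $CiD\theta_i^{-q}\le Ci4^{-i}T$ rounds, because $q\ge2$ and $D\Delta^{-q}\le T$. The complete run has at most $CT$ rounds, so the first two terms contribute at most $CT\Delta$.

Consider now the sum of $g_i$ over phase $i$. By Lemma~\ref{lem:est} and \eqref{eq:inv}, the two calls to \textsc{Estimate} contribute at most $Ci\theta_i^{-q}\,\E(D\beta_i+\Xi_i)$ in expectation. The call to \textsc{Finite} contributes $\lceil D\theta_i^{-q}\rceil\,\E g_i(y)$. Both are at most
\[
CiD\theta_i^{-q}\delta_i\le Ci(3/4)^i\,T\Delta,
\]
and these bounds sum to $CT\Delta$. Finally, $|Z_0|\le8^dD$, so the last call to \textsc{Finite} contributes at most $CD^{1/q}T^{1/p}+2\zeta T\le CT\Delta$.
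\end{proof}

To apply Proposition~\ref{prop:main} to a kernel, we choose $n$ to balance its two terms. The following subsections do this and prove the matching lower bounds.

\subsection{Mat\'ern kernels}

Suppose that $\kappa(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}S(\omega)\,d\omega$ for a symmetric probability density $S$. Then $\cH$ consists of the real functions on $[0,1]^d$ of the form
\begin{equation}\label{eq:rep}
f(x)=\int e^{\mathrm i\omega\cdot x}a(\omega)S(\omega)\,d\omega,
\end{equation}
and $\|f\|_\cH^2$ is the least value of $\int|a|^2S$ among such representations. For the Mat\'ern kernel with smoothness $\nu>0$ and length scale $\ell$, the density $S(\omega)$ is proportional to $(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$.

\begin{lemma}\label{lem:approx}
Let $t_n(\omega)=(\sqrt d\,|\omega|)^n/n!$. Every $f$ with $\|f\|_\cH\le1$ satisfies Assumption~\ref{ass:poly} with
\[
\zeta^2=\int\min\{1,t_n(\omega)\}^2S(\omega)\,d\omega
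\ \le\ e^{-2n}+\int_{|\omega|>n/(e^2\sqrt d)}S(\omega)\,d\omega .
\]
\end{lemma}

\begin{proof}
In \eqref{eq:rep}, replace $e^{\mathrm i\omega\cdot x}$ by $\sum_{j<n}(\mathrm i\omega\cdot x)^j/j!$ when $t_n(\omega)\le1$, and by zero otherwise. Let $P$ be the real part of the result. On $[0,1]^d$ the replacement error is at most $\min\{1,t_n(\omega)\}$, so the Cauchy--Schwarz inequality gives $|f-P|\le\zeta$. The bound on $\zeta^2$ follows from $n!\ge(n/e)^n$.
\end{proof}

All our lower bounds use the next lemma. It combines the two-point reward distributions of \citet[Theorem~2]{BCL13} with a hidden bump, as in \citet{SBC17} and \citet{CG19}.

\begin{lemma}\label{lem:lower}
Let $\eta\ge T^{-1/q}$. Let $F$ be a random function with $\|F\|_\cH\le1/2$ and $\max F\ge\eta$ almost surely, such that $\E|F(x)|^q\le4^{-q}/T$ for every $x$. Then $R_T^*\ge T\eta/2$. For $\epsilon=1$ this also holds with standard Gaussian noise.
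\end{lemma}

\begin{proof}
Note that $|F|\le1/2$. Let the reward at $x$ equal $\frac12\operatorname{sign}(F(x))|2F(x)|^{1-q}$ with probability $|2F(x)|^q$, and zero otherwise. Its mean is $F(x)$. Its $p$-th absolute moment is at most $2^{-p}$, because $p(q-1)=q$. Hence \eqref{eq:noise} holds.

Fix a strategy, and let $\E_0$ refer to its run when all rewards are zero. For fixed $F$, the total variation distance between this run and the true one is at most $\E_0\sum_t|2F(x_t)|^q$. Averaged over $F$, this is at most $2^{-q}\le1/4$.

The regret is at least the expectation of $\sum_t(\eta-|F(x_t)|)_+$, a quantity in $[0,T\eta]$. In the zero run the points $x_t$ are independent of $F$, so this sum has mean at least $T(\eta-T^{-1/q}/4)\ge3T\eta/4$. Passing to the true run loses at most $T\eta/4$.

For Gaussian noise, compare with the run on pure noise. The Kullback--Leibler divergence $\frac12\E_0\sum_tF(x_t)^2$ averages to at most $1/32$. By the inequalities of Pinsker and Jensen, the total variation distance averages to at most $1/8$.
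\end{proof}

We mostly use the lemma in the following form. Suppose that $n^d$ functions $\psi_j$ satisfy
\begin{equation}\label{eq:bumps}
\sum_j\psi_j(x)^2\le1\ \text{ for all }x,\qquad
\max_x\psi_j(x)\ge c,\qquad
\|\psi_j\|_\cH\le(T/n^d)^{1/q}.
\end{equation}
Take $F=\frac14(n^d/T)^{1/q}\psi_j$ with $j$ uniform. Since $\sum_j|\psi_j(x)|^q\le1$, Lemma~\ref{lem:lower} applies once $n$ exceeds a constant, and gives
\begin{equation}\label{eq:lb}
R_T^*\ge c\,n^{d/q}\,T^{1/p}.
\end{equation}

\begin{theorem}\label{th:matern}
For the Mat\'ern kernel with any $\nu>0$, and for all $d\ge1$ and $\epsilon\in(0,1]$,
\[
R_T^*\asymp T^{1-\frac\nu{q\nu+d}}=T^{\frac{\nu+d\epsilon}{\nu(1+\epsilon)+d\epsilon}} .
\]
\end{theorem}

The lower bound is that of \citet{CG19}. We include a proof because the next subsection reuses it.

\begin{proof}
Lemma~\ref{lem:approx} gives $\zeta\le Cn^{-\nu}$. For $n=\lceil T^{1/(q\nu+d)}\rceil$, both terms in Proposition~\ref{prop:main} are at most of the stated order.

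For the lower bound, let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. For $j\in\{1,\dots,n\}^d$ put
\[
\psi_j(x)=\prod_{l=1}^d\operatorname{sinc}(nx_l-j_l)
=(2\pi n)^{-d}\int_{[-\pi n,\pi n]^d}e^{\mathrm i\omega\cdot(x-j/n)}\,d\omega .
\]
Then $\psi_j(j/n)=1$, and $\sum_j\psi_j^2\le1$ because $\sum_{s\in\mathbb Z}\operatorname{sinc}^2(t-s)=1$. By \eqref{eq:rep},
\begin{equation}\label{eq:sinc}
\|\psi_j\|_\cH^2\le(2\pi n)^{-d}\sup_{\omega\in[-\pi n,\pi n]^d}\frac1{S(\omega)} .
\end{equation}
For the Mat\'ern kernel the right-hand side is at most $Cn^{2\nu}$. So \eqref{eq:bumps} holds for $n=\lfloor cT^{1/(q\nu+d)}\rfloor$ with $c$ small enough, and \eqref{eq:lb} completes the proof.
\end{proof}

\subsection{Exponentially decaying spectra}

The rational quadratic kernel is $(1+|x-x'|^2/(2\alpha\ell^2))^{-\alpha}$ with $\alpha>0$. Its spectral density is a multiple of $|\omega|^{\alpha-d/2}\mathrm K_{\alpha-d/2}(\sqrt{2\alpha}\,\ell|\omega|)$, where $\mathrm K$ is the modified Bessel function of the second kind. It satisfies the hypotheses of the next theorem with $b=1$.

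\begin{theorem}\label{th:rq}
Let $b\in(0,1]$. Suppose that $S(\omega)\ge c\exp(-C|\omega|^b)$ for all $\omega$, and that $\int_{|\omega|>t}S\le C\exp(-ct^b)$ for all $t\ge0$. Then
\[
R_T^*\asymp T^{1/p}(\log T)^{d/(bq)} .
\]
\end{theorem}

\begin{proof}
Take $n=\lceil C(\log T)^{1/b}\rceil$ with $C$ large. Lemma~\ref{lem:approx} gives $\zeta\le T^{-1/q}$ for large $T$, and Proposition~\ref{prop:main} gives the upper bound.

Next take $n=\lfloor c(\log T)^{1/b}\rfloor$ with $c$ small. By \eqref{eq:sinc}, $\|\psi_j\|_\cH\le CT^{1/(2q)}$. Thus \eqref{eq:bumps} holds for large $T$, and \eqref{eq:lb} gives the lower bound.
\end{proof}

\subsection{The squared exponential kernel}

Now let $\kappa(x,x')=\exp(-|x-x'|^2/(2\ell^2))$. The construction of \citet{SBC17}, on which the lower bound of \citet{CG19} rests, places about $(\log T)^{d/2}$ bumps in the cube. Polynomial bumps can be packed more densely, because they may be large outside the cube.

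\begin{theorem}\label{th:se}
For the squared exponential kernel, and for all $d\ge1$ and $\epsilon\in(0,1]$,
\[
R_T^*\asymp T^{\frac1{1+\epsilon}}\Bigl(\frac{\log T}{\log\log T}\Bigr)^{\frac{d\epsilon}{1+\epsilon}} .
\]
\end{theorem}

In particular, the $\log\log T$ correction is necessary: a lower bound of order $T^{1/p}(\log T)^{d/q}$ cannot hold.

\begin{proof}
Here $S$ is a Gaussian density, so $\int|\omega|^{2n}S\le(Cn)^n$. Lemma~\ref{lem:approx} gives $\zeta^2\le\int t_n^2S\le(C/n)^n$. For $n=\lceil2\log T/\log\log T\rceil$ we get $\zeta\le T^{-1+o(1)}$, and Proposition~\ref{prop:main} gives the upper bound.

For the lower bound, let $\tau_s(t)=\cos(s\arccos(2t-1))$ be the Chebyshev polynomials on $[0,1]$, and let $z_1,\dots,z_n$ be the zeros of $\tau_n$. Define
\[
L_j(t)=\frac1n\Bigl(1+2\sum_{s=1}^{n-1}\tau_s(z_j)\tau_s(t)\Bigr).
\]
The functions $1,\sqrt2\,\tau_1,\dots,\sqrt2\,\tau_{n-1}$ form an orthonormal basis for the uniform distribution on these zeros. Therefore
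\[
L_j(z_j)=1,\qquad
\sum_{j=1}^nL_j(t)^2=\frac1n\Bigl(1+2\sum_{s=1}^{n-1}\tau_s(t)^2\Bigr)\le2\quad\text{on }[0,1].
\]
It follows that the functions
\[
\psi_j(x)=2^{-d/2}\prod_{l=1}^de^{-x_l^2/(2\ell^2)}L_{j_l}(x_l),\qquad j\in\{1,\dots,n\}^d,
\]
satisfy the first two conditions of \eqref{eq:bumps}.

It remains to bound their norms. The recurrence $\tau_{s+1}=(4t-2)\tau_s-\tau_{s-1}$ shows that the absolute values of the coefficients of $\tau_s$ sum to at most $7^s$. For $L_j$ this sum is thus at most $2\cdot7^n$. In one dimension the kernel equals $\sum_{s\ge0}\varphi_s(t)\varphi_s(t')$, where
\[
\varphi_s(t)=\frac{e^{-t^2/(2\ell^2)}\,t^s}{\ell^s\sqrt{s!}} .
\]
Hence $e^{-t^2/(2\ell^2)}t^s$ has norm at most $\ell^s\sqrt{s!}$. Norms multiply under tensor products, so $\|\psi_j\|_\cH\le(Cn)^{dn/2}$. For $n=\lfloor\log T/(dq\log\log T)\rfloor$ and large $T$, this is at most $T^{1/(2q)}$. So \eqref{eq:bumps} holds, and \eqref{eq:lb} completes the proof.
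\end{proof}

\subsection{A lacunary kernel}

The usual estimate of $\gamma_T$ for the Mat\'ern kernel is derived from the eigenvalue decay $j^{-\beta}$, where $\beta=1+2\nu/d$ \citep{VKP21}. We show that this decay cannot by itself imply Theorem~\ref{th:matern}. For $\beta>1$, consider the stationary kernel
\[
\kappa(x,x')=c_\beta\sum_{j\ge1}j^{-\beta}\cos\bigl(2\pi2^j(x_1-x_1')\bigr),
\]
where $x_1$ denotes the first coordinate and $c_\beta$ makes $\kappa(x,x)=1$. Its $j$-th eigenvalue is of order $j^{-\beta}$, and the corresponding eigenfunctions are bounded by $\sqrt2$.

\begin{theorem}\label{th:lac}
For this kernel and all large $T$, we have $R_T^*\ge c\,T^{1-\frac1q(1-\frac1\beta)}$.
\end{theorem}

For $\beta=1+2\nu/d$ this is the right-hand side of \eqref{eq:gap}. For every $\epsilon<1$ it is polynomially larger than the rate in Theorem~\ref{th:matern}.

\begin{proof}
Let $m=\lfloor T^{2/(\beta q)}\rfloor$, let $U$ be uniform on $[0,1]$, and for a small constant $c_0$ put
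\[
F(x)=c_0\,T^{-1/q}\,m^{-1/2}\sum_{j=1}^m\cos\bigl(2\pi2^j(x_1-U)\bigr).
\]
Expanding in sines and cosines gives
\[
\|F\|_\cH^2\le\frac{c_0^2\,T^{-2/q}}{c_\beta\,m}\sum_{j\le m}j^\beta\le\frac{c_0^2}{c_\beta}.
\]
A trigonometric polynomial with frequencies in $\{\pm2^j:j\ge1\}$ has $L_q$ norm at most $C$ times its $L_2$ norm, with $C$ depending only on $q$ \citep[Chapter~V, Section~8]{Zyg59}. So $\E|F(x)|^q\le(Cc_0)^q/T$ for every $x$. For $c_0$ small and $T$ large, Lemma~\ref{lem:lower} applies with $\eta=\max F=c_0T^{-1/q}\sqrt m$.
\end{proof}

\section{Discussion and conclusions}

For the three standard kernels, the minimax regret has the same order as that of a bandit with $n^d$ unrelated arms. Here $n$ is the degree at which the polynomial approximation error falls to the average regret. The tails enter only through the finite-armed formula $K^{1/q}T^{1/p}$. For $\epsilon=1$, Lemma~\ref{lem:lower} shows that the rates are exact under Gaussian noise as well, so finite variance costs only a constant factor. Proposition~\ref{prop:main} does not involve a kernel, and it applies to any class whose polynomial approximation rate is known.

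The results are for fixed $d$ and $\epsilon$. We have not optimized the constants, and those in our proofs grow at least exponentially with $d$. The strategy needs to know $T$, $\epsilon$, and the bounds on the norm and on the moments. It also needs the weights of Lemma~\ref{lem:matrix}. These solve a finite-dimensional convex problem, but we have not analyzed the running time.

Theorem~\ref{th:lac} shows that under heavy tails the shape of the eigenfunctions matters, and not only the eigenvalues. We do not know a simple quantity that gives the minimax regret for every kernel.

\appendix
\section{Finitely many arms}\label{sec:finite}

We prove Lemma~\ref{lem:finite}. The strategy is a staged version of the robust upper confidence bound policy of \citet{BCL13}. Its margins are tied to $N/K$, as in \citet{AB09} and \citet{WS21}.

All gaps are at most $2$, so we may assume $K\le N$. Put
\[
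\eta=(K/N)^{1/q},\qquad\vartheta_j=2^{-j/q},\qquad b_j=\eta\max\{1,\vartheta_j/\eta\}^{3/2}.
\]
Every arm starts with index $+\infty$. Stage $j\ge0$ of an arm plays it $2^j$ times. The index of the arm then becomes $b_j$ plus the truncated mean of these $2^j$ rewards, computed as in Lemma~\ref{lem:trunc} with $v=2$. The strategy repeatedly runs the next stage of an arm with the largest index, and stops after $N$ rounds.

Let $e_{a,j}$ be the absolute error of the estimate from stage $j$ of arm $a$, with $e_{a,j}=0$ if the stage is not completed. When a stage starts, it is known whether it will be completed. Conditionally on that moment, $e_{a,j}$ has scale $\vartheta_j$.

Let $a^*$ be a best arm and let $W=\sum_j(e_{a^*,j}-b_j)_+$. The index of $a^*$ is always at least its mean minus $W$. The numbers $\lambda_j=\vartheta_j/\eta$ form a geometric sequence with ratio $2^{-1/q}$, so \eqref{eq:scale} gives
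\[
\E W\le C\eta\sum_j\lambda_j\exp\bigl(-c\max\{\lambda_j^{-1},\lambda_j^{1/2}\}\bigr)\le C\eta .
\]

If arm $a$ starts stage $j+1$, its index is at least that of $a^*$. Its gap is then at most $W+b_j+e_{a,j}$. The stages with $j=0$ cost at most $2K\le2N\eta$ in total. Since $\vartheta_j\le b_j$, the regret is at most
\[
2N\eta+N\,\E W+\E\sum_{(a,j)\text{ completed}}2^{j+1}(b_j+e_{a,j})
\ \le\ CN\eta+C\,\E\sum_{(a,j)\text{ completed}}2^jb_j .
\]
Completed stages have total length at most $N$, and $b_j=\eta$ unless $2^j<N/K$. Using $3/(2q)\le3/4$, we find that the last sum is at most
\[
N\eta+K\eta\sum_{j:\,2^j<N/K}2^j\Bigl(\frac N{K2^j}\Bigr)^{3/4}\le CN\eta .
\]
As $N\eta=K^{1/q}N^{1/p}$, this proves the lemma.\qed

\end{document}
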